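# A Factor-Two Degree Barrier in Adaptive Graph Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether adapting the parameters of smoothness-based graph learning can always remove its model mismatch. Adaptive online methods presume that some expert matches the real graph. We test this premise on large random graphs with unequal expected degrees and find a sharp threshold. If the largest expected degree is below twice the average, one parameter pair drives the F1-score to one at every polynomial sparsity level, given enough data. If it is above twice the average, no fixed pair and no finite combination of such experts does. We also determine the matched parameters and show that the relative error never vanishes. Finally, for the usual barrier weight, the smoothness loss ranks the matched experts in the reverse order of their accuracy.**

***Index Terms*—Graph learning, model mismatch, support recovery, degree heterogeneity**

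## I. Introduction

Graph learning (GL) infers a network from signals observed on its nodes. A widely used approach selects the graph over which the signals are smoothest, subject to penalties on node degrees and edge weights [1], [2]. These models are convex and inexpensive, and they have been extended to streaming data [3], [4].

Their output depends strongly on the penalty parameters. Zhang and Wang [5] observe that the best parameter changes with the sparsity of the real graph, and call the resulting loss *model mismatch*. They run several experts with different parameters and combine them according to their smoothness losses.

Their guarantee compares the combination with the best expert, which leaves a prior question open: *does any expert match the real graph?* The published theory we know of does not decide this. The rule in [6] selects a parameter that gives a prescribed number of edges, without asking whether they are real. The error bound in [7] contains a term that does not decrease with the sample size, and does not show whether that term is necessary. The recovery guarantees in [8], [9] concern other estimators, as does the negative result in [10].

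We answer the question for random graphs with given expected degrees [11]. A matched expert exists when the largest expected degree is below twice the average. Above that value, every combination that avoids false edges misses almost all of an explicit class of real edges. The barrier also applies to the original models of [1] and [2]. Below it, we give the matched parameters in closed form and determine which of them the smoothness loss prefers.

Our data expansion extends by one order the approximation of resistance distances by inverse degrees [12]. The recovery proof uses the primal–dual witness method with a fixed-point step, as in [13]. The barrier plays a role similar to that of the irrepresentable condition for the Lasso [14], but its proof is different.

## II. Problem Formulation

We recall the model and then state the question precisely.

### A. Graph Learning From Smooth Signals

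A graph on $d$ nodes is a vector $\mathbf w=(w_{ij})_{i<j}\ge0$, and $\mathbf{Sw}$ is its vector of weighted degrees. A signal $\mathbf x_t$ gives a data vector $\mathbf z_t$ with entries $(\mathbf x_t[i]-\mathbf x_t[j])^2$. Let $\bar{\mathbf z}$ be an average of these vectors. For $\alpha,\beta>0$, the model of [5] is

$$\min_{\mathbf w\ge0,\ \mathbf w^\top\mathbf 1=d/2}\ \bar{\mathbf z}^\top\mathbf w-\alpha\mathbf 1^\top\log(\mathbf{Sw})+\beta\|\mathbf w\|_2^2. \tag{1}$$

We call its unique minimizer the *expert* $(\alpha,\beta)$. These minimizers are the targets of the online updates in [5].

### B. Problem Statement

A pair is a learned edge if $w_{ij}>0$. We evaluate $\mathbf w$ by the F1-score of its edge set and by the relative error $\mathrm{RE}(\mathbf w)=\|\mathbf w-\mathbf w^{real}\|_2/\|\mathbf w^{real}\|_2$. An expert is *matched* if its F1-score tends to one as $d\to\infty$. We ask when a matched expert exists, and whether combining experts helps when none does.

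## III. The Experts and Their Combination

### A. A Single Expert

Write $c_i=(\mathbf{Sw})[i]$ and $x_+=\max(x,0)$. By the optimality conditions, a feasible $\mathbf w$ solves (1) if and only if

$$w_{ij}=\frac{(\lambda_i+\lambda_j-\bar z_{ij})_+}{2\beta},\qquad c_i=g(\lambda_i), \tag{2}$$

for some $\nu$ and some $\lambda_1,\dots,\lambda_d>\nu$, where $g(\lambda)=\alpha/(\lambda-\nu)$.

Other models share this form. The log-degree model [2] has $g(\lambda)=\alpha/\lambda$, and the graph step of [1] has a decreasing affine $g$. In each case, $g$ is convex and non-increasing.

### B. Combining Experts

For a fixed $N\ge1$, a *mixture* of experts $\mathbf w^1,\dots,\mathbf w^N$ is

$$\mathbf w=\sum_{l=1}^N\varphi^l\mathbf w^l,\qquad \varphi^l>0,\quad\sum_l\varphi^l=1. \tag{3}$$

The tracking rule of [5] favors experts with a small smoothness loss $h(\mathbf w)=\bar{\mathbf z}^\top\mathbf w$. We allow the parameters $(\alpha^l,\beta^l)$ and the weights $\varphi^l$ to depend arbitrarily on $d$, the data, and even the real graph. Our negative results therefore hold for every tracking rule.

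## IV. Model Mismatch Analysis

We make two assumptions. Instances for different $d$ are independent, and all results hold almost surely as $d\to\infty$.

**A1.** The relative degrees $r_1,\dots,r_d$ are independent draws from a law $\mu$ with mean one. The smallest and largest points of its support satisfy $0<a<1<b<\infty$. Given these draws, the edge indicators $A_{ij}$ are independent with means $kr_ir_j/d$, where $d^{\epsilon_0}\le k\le d^{1-\epsilon_0}$ for a fixed $\epsilon_0>0$. The real weights are $w^{real}_{ij}=A_{ij}/k$.

**A2.** Given the graph, the signals are independent draws from $\mathcal N(\mathbf 0,\mathbf L^\dagger+\sigma^2\mathbf I)$, where $\mathbf L$ is the real Laplacian and $\sigma\ge0$ is fixed. We have $\bar{\mathbf z}=\sum_tp_t\mathbf z_t$, with deterministic weights satisfying $0\le p_t\le2/n$, $\sum_tp_t=1$ and $\sum_tp_t^2=1/n$. The following limit exists and is finite:

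$$\eta:=\lim k\sqrt{2\log(d/k)/n}. \tag{4}$$

In **A1**, $k$ is the average number of neighbors, and the real graph asymptotically has the total weight imposed in (1). The signal model in **A2** is that of [1], [5]. The weights cover the mean of $n$ signals, as well as the steady-state exponential moving average with forgetting factor $\gamma$ and $n=(1+\gamma)/(1-\gamma)$.

A smaller $\eta$ means more data. We also allow unlimited data, where $\bar{\mathbf z}$ is its expectation given the graph and $\eta=0$.

There are $(1+o(1))dk/2$ real edges. We call a sequence of learned graphs *clean* if it has $o(dk)$ false edges. Below, $r$ has law $\mu$.

**Theorem 1.** *Under **A1**–**A2**, suppose that $\eta>0$ or that the products $\alpha^l\beta^l$ stay bounded. Let $\underline r<\overline r$ in $[a,b]$ satisfy*

$$\overline r>2\,\mathbb E[r\mid r\ge\underline r]. \tag{5}$$

*Then every clean mixture contains only $o(dk)$ of the real edges between $\{i:r_i\le\underline r\}$ and $\{j:r_j\ge\overline r\}$. For $\eta>0$, the same holds for experts of the form (2) with any convex non-increasing $g$.*

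*Proof.* See Section B of the supplementary material. □

The intuition for the factor two is as follows. The covariance across a real edge is about $1/(kr_ir_j)$, so its sum over the edges of a node is about one for every node. To suppress false edges, (2) subtracts a threshold at both ends of each edge. An average node thus loses two equal shares, one to its own threshold and one to those of its neighbors. A node of relative degree $r$ loses $r$ shares to its neighbors alone. However, (2) also requires the nodes of largest degree to retain the most weight, which is impossible for $r>2$.

We next locate the matched experts. For $\alpha\ge1$, let $\omega\ge0$ solve $\mathbb E[\alpha r/(1+\omega r)]=1$, and define

$$c(r)=\frac{\alpha r}{1+\omega r},\qquad \psi^*(r)=1-\beta c(r)-\frac{(1-\beta)r}{2}. \tag{6}$$

**Theorem 2.** *Under **A1**–**A2**, fix $\alpha\ge1$ and $\beta>0$. The expert $(\alpha,\beta)$ is matched if, for all $r,r'\in\operatorname{supp}\mu$,*

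$$2\psi^*(r)>\eta(1+\sigma^2r),\qquad r'\psi^*(r)+r\psi^*(r')<1. \tag{7}$$

*If either inequality is strictly reversed for some such $r,r'$, then $\limsup\mathrm{F1}<1$.*

*Proof.* See Section C of the supplementary material. □

The first inequality excludes false edges, and the second retains the real ones. The two theorems give the threshold.

**Corollary 1.** *Assume **A1**–**A2**.*

*(i) If $b<2$, a pair $(\alpha,\beta)$ depending only on $\mu$ is matched for all sufficiently small $\eta$.*

*(ii) If $b>2$, every mixture allowed in Theorem 1, clean or not, has $\limsup\mathrm{F1}<1$.*

*(iii) For $\alpha=1$, condition (7) reads*

$$\Big(\frac1a-1\Big)\Big(1-\frac1b\Big)<\beta<\frac{2-\eta}{b}-1-\eta\sigma^2. \tag{8}$$

*At $\eta=0$, this interval is non-empty if and only if $b-a<1$.*

*Proof.* (i) As $\alpha\to\infty$, we have $c\to1$ and $\psi^*\to(1-\beta)(1-r/2)$ uniformly. Choose $\beta<1$ close to one, then $\alpha$ large, and then $\eta$ small.

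(ii) Take $\overline r\in(2,b)$. Take $\underline r=a$ if $\mu$ has an atom there, and slightly larger otherwise. Then (5) holds, and a positive fraction of the real edges joins the two sets. Apply Theorem 1 to any subsequence on which $\mathrm{F1}\to1$.

(iii) Substitute $\psi^*(r)=1-(1+\beta)r/2$ into (7). □

Thus the sparsity $k$ affects the matched parameters only through $\eta$, whereas the spread of the degrees decides whether they exist. Moreover, fixing $\alpha=1$, as in the experiments of [5], loses generality. The scaling argument of [2] does not apply once the total weight is constrained.

Finally, we consider the edge weights. Let $\chi=\mathbb E[1/r]-1$, which is positive by Jensen's inequality.

**Theorem 3.** *Under **A1**–**A2**, every mixture has $\liminf\mathrm{RE}>0$, even if some of its edges are deleted afterwards. Moreover, let $\alpha=1$, and let $\mathbf w,\mathbf w'$ be the experts for fixed $\beta,\beta'$ in (8). Then*

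$$\mathrm{RE}(\mathbf w)\to\frac\chi\beta,\qquad \frac kd\big(h(\mathbf w)-h(\mathbf w')\big)\to\chi^2\Big(\frac1{\beta'}-\frac1\beta\Big). \tag{9}$$

*Proof.* See Section D of the supplementary material. □

Of two such matched experts, the smoothness loss therefore prefers the one with the larger relative error.

## V. Numeric Examples

The following values come from the limit formulas at $\eta=0$, not from simulations.

**Mild heterogeneity.** Let $r$ equal $0.7$ or $1.3$ with equal probability. For $\alpha=1$, the interval (8) is approximately $(0.099,0.538)$. It contains the values $0.1$ and $0.5$ from the expert set of [5]. Their relative errors tend to $0.99$ and $0.20$, and the smoothness loss prefers the former.

**Moderate heterogeneity.** Let $r$ equal $0.4$ or $1.6$ with equal probability. No $\beta$ is matched at $\alpha=1$. At $\alpha=45/7$, we have $\omega=5$, and every $\beta\in(0.303,0.583)$ is matched.

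**Beyond the barrier.** Let $r=2.2$ with probability $1/4$ and $r=0.6$ otherwise. Every clean mixture of fixed experts misses almost all edges between the two groups. These make up $49.5\%$ of the graph.

## VI. Conclusion

We showed that parameter adaptation can recover the edge set when the largest expected degree is below twice the average, and cannot when it is above. Unequal degrees also cause a weight error that no finite combination of experts removes.

The results are asymptotic and concern exact minimizers. They do not cover the boundary cases or the geometric graphs tested in [5]. Theorem 1 concerns the zeros produced by the model itself, so it does not cover a separately tuned pruning step. It also leaves open the case of $\eta=0$ with unbounded $\alpha\beta$.

## Supplementary Material

Write $u=1/r$, $s=u+\sigma^2$ and $\mathbf D=\operatorname{diag}(\mathbf{A1}/k)$. Subscripts and primes carry over, so that $u_i=1/r_i$ and $u'=1/r'$.

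We use the Chernoff, Bernstein and matrix Bernstein inequalities [15]. We also use a consequence of Slepian's inequality [15]: the maximum of $M\to\infty$ jointly Gaussian standard variables with pairwise correlations uniformly $o(1)$ is at least $(1-o(1))\sqrt{2\log M}$ with probability tending to one.

### A. Expansion of the Data

**Lemma 1.** *Almost surely, we can write*

$$\bar z_{ij}=y_i+y_j-2C_{ij}/k \tag{10}$$

*with symmetric $C_{ij}$, so that the following hold as $d\to\infty$. Here $K$ is a constant, $\epsilon>0$ is arbitrary, and $f$ is any continuous function.*

*(P1) We have $\|\mathbf A/k-\mathbf{rr}^\top/d\|_2\to0$ and $\|(\mathbf D+\mathbf A/k)^{-1}\|_{\infty\to\infty}\le K$. Uniformly in $i$, $k^{-1}\sum_jA_{ij}f(r_j)=r_i\mathbb E[rf(r)]+o(1)$.*

*(P2) We have $\max_i|y_i-s_i|\to0$ and $\max_{i\ne j}|C_{ij}|\le K$.*

*(P3) Uniformly in $i$, only $o(k)$ neighbors and $o(d)$ non-neighbors $j$ have $|C_{ij}-A_{ij}u_iu_j|>\epsilon$. Only $o(k)$ non-neighbors have $C_{ij}>\eta\sqrt{s_is_j}+\epsilon$.*

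*(P4) Every set of at least $\epsilon d$ nodes contains $\Omega(dk\log d)$ pairs with $C_{ij}>\eta\sqrt{s_is_j}-\epsilon$.*

*Proof.* The exceptional events have summable probabilities, so the Borel–Cantelli lemma applies. It suffices to treat countably many $\epsilon$ and $f$.

*The graph.* Matrix Bernstein gives $\|\mathbf A/k-\mathbf{rr}^\top/d\|_2=O(\sqrt{\log d/k})$. Scalar concentration gives the row sums in (P1). It also bounds the number of common neighbors of every pair by $O(k^2/d+\log d)$.

Let $\mathbf M=\mathbf D^{-1/2}(\mathbf A/k)\mathbf D^{-1/2}$. Its top eigenvalue is one, with unit eigenvector $\mathbf q\propto\mathbf D^{1/2}\mathbf 1$. Since $\mathbf M$ is within $O(\sqrt{\log d/k})$ of a rank-one matrix, $\mathbf M_0=\mathbf M-\mathbf{qq}^\top$ has norm $O(\sqrt{\log d/k})$. In particular, the graph is connected.

For the stochastic matrix $\mathbf P=\mathbf D^{-1}\mathbf A/k$ and any even $J\ge2$,

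$$(\mathbf I+\mathbf P)^{-1}=\sum_{l=0}^{J-1}(-\mathbf P)^l+\mathbf D^{-1/2}\Big(\tfrac12\mathbf{qq}^\top+\mathbf M_0^J(\mathbf I+\mathbf M_0)^{-1}\Big)\mathbf D^{1/2}.$$

Its $\infty\to\infty$ norm is at most $J+O(1+\sqrt d\,\|\mathbf M_0\|_2^J)$. Since $k\ge d^{\epsilon_0}$, a large constant $J$ completes (P1).

*The covariance.* The matrix $\mathbf H=\mathbf D^{-1/2}(\mathbf I-\mathbf M_0)^{-1}\mathbf D^{-1/2}$ satisfies $\mathbf{LHL}=\mathbf L$. Hence it agrees with $\mathbf L^\dagger$ as a bilinear form on $\mathbf 1^\perp$. Only differences of signal values enter $\bar{\mathbf z}$, so we may take $\mathbf x_t=\boldsymbol\Sigma^{1/2}\mathbf g_t$, with $\boldsymbol\Sigma=\mathbf H+\sigma^2\mathbf I$ and independent standard Gaussian $\mathbf g_t$. Expand

$$(\mathbf I-\mathbf M_0)^{-1}=\mathbf I+\mathbf M_0+\mathbf M_0^2+\mathbf M_0^3(\mathbf I-\mathbf M_0)^{-1}.$$

The off-diagonal entries of $\mathbf M_0^2=\mathbf M^2-\mathbf{qq}^\top$ are $O(1/d+\log d/k^2)=o(1/k)$. The columns of $\mathbf M_0$ have norm $O(k^{-1/2})$, so the entries of the last term are also $o(1/k)$. Thus $k\Sigma_{ij}=A_{ij}u_iu_j+o(1)$ uniformly for $i\ne j$. Also, $\|\boldsymbol\Sigma-\operatorname{diag}(s_i)\|_2\to0$, which gives $\max_i\|\boldsymbol\Sigma^{1/2}\mathbf e_i-\sqrt{s_i}\mathbf e_i\|_2\to0$.

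*The sampling error.* Put $\widehat{\boldsymbol\Sigma}=\sum_tp_t\mathbf x_t\mathbf x_t^\top$, $y_i=\widehat\Sigma_{ii}$ and $C_{ij}=k\widehat\Sigma_{ij}$. This gives (10). With unlimited data, $\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma$ and the proof is complete.

Otherwise, let $\mathbf G=\sum_tp_t\mathbf g_t\mathbf g_t^\top-\mathbf I$. By Bernstein's inequality, the bilinear form of $\mathbf G$ on two fixed unit vectors is $O(\sqrt{\log d/n})=O(1/k)$ with probability at least $1-d^{-5}$. Given the graph, apply this to the vectors $\mathbf e_i$ and the normalized remainders $\boldsymbol\Sigma^{1/2}\mathbf e_i-\sqrt{s_i}\mathbf e_i$. We obtain (P2) and, uniformly,

$$C_{ij}=A_{ij}u_iu_j+\sqrt{s_is_j}\,kG_{ij}+o(1). \tag{11}$$

Bernstein's inequality also gives $n\sum_tp_t^2\mathbf g_t[i]\mathbf g_t[j]=\mathbb 1\{i=j\}+o(1)$ uniformly. Given the graph and $(\mathbf g_t[i])_t$, the variables $kG_{ij}$, $j\ne i$, are therefore independent centered Gaussians of variance $(\eta^2+o(1))/(2\log(d/k))$. Each exceeds $\epsilon$ in absolute value with probability $o(1)$, and exceeds $\eta+\epsilon$ with probability $o(k/d)$. Chernoff's bound gives (P3).

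For (P4), fix $\epsilon'>0$ and disjoint sets $I_1,I_2$ of size $\lfloor\epsilon d/2\rfloor$. Split $I_1$ into $\lceil k\log d\rceil$ nearly equal blocks, each of size $(d/k)^{1-o(1)}$. Condition on the coordinates in $I_1$ of all $\mathbf g_t$. The Gaussian vectors $(kG_{ij})_{i\in I_1}$ are then independent over $j\in I_2$, and each has pairwise correlations $o(1)$.

By Slepian's inequality, each block maximum exceeds $\eta-\epsilon'$ with probability $1-o(1)$. By Markov's inequality, for each $j$ at least half of the blocks do so, except with probability $\delta_d\to0$. The probability that half of the $j$ fail is at most $2^d\delta_d^{|I_2|/2}$. This remains summable after a union bound over the at most $3^d$ choices of $I_1,I_2$. For small $\epsilon'$, (11) now gives (P4). □

All remaining arguments are deterministic and also apply along subsequences. For a graph of the form (2), define the thresholds $\theta_i=k(y_i-\lambda_i)/2$. Then

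$$\beta kw_{ij}=(C_{ij}-\theta_i-\theta_j)_+,\qquad \beta c_i=\frac1k\sum_{j\ne i}(C_{ij}-\theta_i-\theta_j)_+. \tag{12}$$

Give node $i$ the label $v_i=(r_i,\theta_i)$ in the compact space $[a,b]\times[-\infty,\infty]$. Along a subsequence, the empirical law of the labels converges weakly to a law $\pi$ with first marginal $\mu$. Let $\mathcal V$ be its support. For every continuous $F$,

$$\frac1d\sum_i\Big|\frac1k\sum_jA_{ij}F(v_i,v_j)-r_i\int r'F(v_i,v')\,d\pi(v')\Big|\to0. \tag{13}$$

Indeed, the spectral bound in (P1) proves this for products $F_1(v)F_2(v')$, and the Stone–Weierstrass theorem extends it. In particular, the empirical law of $(v_i,v_j)$ over the real edges converges to $rr'\,d\pi\,d\pi$, whose support is $\mathcal V^2$. No independence between the labels and the graph is needed.

### B. Proof of Theorem 1

For $v=(r,\theta)$, write $\psi=r\theta$ and define the continuous function

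$$m(v)=\int(1-r'\psi_+-r\psi'_+)_+\,d\pi(v')\in[0,1]. \tag{14}$$

**Lemma 2.** *Consider a clean sequence of the form (2), with $g$ convex and non-increasing. Let $v,v'\in\mathcal V$.*

*(a) We have $2\psi\ge\eta(1+\sigma^2r)$. In particular, $\psi\ge0$.*

*(b) If $r\le r'$ and $r<b$, then $m(v)\le m(v')$.*

*(c) For model (1) with bounded $\alpha\beta$, this inequality is strict if $r<r'$ and $m(v)>0$.*

*Proof.* (a) Suppose that $2\theta<\eta s$. The nodes with labels near $v$ form a positive fraction of all nodes, and their pairs satisfy $\theta_i+\theta_j<\eta\sqrt{s_is_j}-\epsilon$ for some $\epsilon>0$. By (P4), there are $\Omega(dk\log d)$ learned edges, so the sequence is not clean.

(b) If $\theta=\infty$, then $m(v)=0$ and there is nothing to prove. Otherwise, fix $T>\theta$. A positive fraction of the nodes has $\theta_i<T$. Every node of

$$B=\{j:\theta_j<-K-T-1\}$$

is joined to all of them, with $\beta kw_{ij}\ge1$. Since real degrees are $O(k)=o(d)$, cleanness gives $|B|=o(k)$.

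Let $\Gamma=k^{-1}\sum_{j\in B}|\theta_j|$, and consider (12) for nodes with $\theta_i\ge-1$. The terms with $j\in B$ contribute at most $\Gamma+o(1)$, with equality if $\theta_i\le T$. All other terms are bounded, and only $o(dk)$ of them in total are nonzero on non-edges.

By (a) and (P3), on all but $o(dk)$ real edges, the term equals $(u_iu_j-(\theta_i)_+-(\theta_j)_+)_++o(1)$. Hence (13) gives, uniformly outside a set of $o(d)$ nodes,

$$\beta c_i\le\Gamma+m(v_i)+o(1),\quad\text{with equality if }\theta_i\le T. \tag{15}$$

Choose nodes $i,j,j'$ outside this set whose labels tend, respectively, to $v$, to $v'$, and to a point of $\mathcal V$ with first coordinate $b$. By (P2) and (a),

$$\lambda_j\le\lambda_i+o(1),\qquad\lambda_{j'}\le\lambda_i-(1/r-1/b)+o(1).$$

If $\lambda_j\le\lambda_i$, then $c_i\le c_j$. Otherwise, convexity of $g$ gives

$$\beta(c_i-c_j)\le\frac{\lambda_j-\lambda_i}{\lambda_i-\lambda_{j'}}\,\beta(c_{j'}-c_i)=o(1),$$

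because $0\le\beta(c_{j'}-c_i)\le1+o(1)$ by (15). In both cases, (15) yields $m(v)-m(v')\le\beta(c_i-c_j)+o(1)\le o(1)$.

(c) Now $\lambda_i-\lambda_j\ge u-u'-o(1)$ and $\beta c_j\ge\beta c_i\ge m(v)-o(1)$. Therefore

$$\beta(c_j-c_i)=\frac{(\lambda_i-\lambda_j)(\beta c_i)(\beta c_j)}{\alpha\beta}$$

is bounded away from zero. The claim follows from (15). □

*Proof of Theorem 1.* The edge set of a mixture is the union of those of its $N$ experts, so it suffices to treat one clean expert. Suppose that it finds $\Omega(dk)$ of the specified edges along a subsequence.

By (P3), almost all of these edges satisfy $\theta_i+\theta_j\le u_iu_j+o(1)$. By Lemma 2(a), (13) and compactness, there are $v_L,v_H\in\mathcal V$ with

$$r_L\le\underline r,\qquad r_H\ge\overline r,\qquad\theta_L+\theta_H\le u_Lu_H.$$

Since $\theta_H\ge0$, we have $r_H\psi_L\le1$. Condition (5) gives $r_H>2r_L$, so $2r_L\psi_L<1$. The integrand of $m(v_L)$ is thus positive near $v_L$, and $m(v_L)>0$.

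Take any $v\in\mathcal V$ with $r\ge\underline r$. Lemma 2(b) gives $m(v)\ge m(v_L)$. If $\psi>\psi_L$, then (14) would give $m(v)<m(v_L)$. Hence $\psi\le\psi_L$, and the set

$$U=\{v\in\mathcal V:r_H\psi\le1\}$$

contains every point of $\mathcal V$ with $r\ge\underline r$.

Put $\Psi=\int_U\psi\,d\pi$ and $R=\int_Ur\,d\pi$. From (14), for $v\in U$,

$$m(v_H)\le\pi(U)-r_H\Psi,\qquad m(v)\ge\pi(U)-\psi R-r\Psi.$$

When $r<r_H$, Lemma 2(b) therefore gives

$$(r_H-r)\Psi\le\psi R. \tag{16}$$

When $r\ge r_H$, (16) is trivial. Integrating it over $U$ yields

$$\Psi\int_U(r_H-2r)\,d\pi\le0.$$

Points with $r<\underline r$ contribute positively to this integral. It is thus at least $\mathbb E[(\overline r-2r)\mathbb 1\{r\ge\underline r\}]$, which is positive by (5). We conclude that $\Psi=0$.

If $\eta>0$, this contradicts Lemma 2(a). If $\alpha\beta$ is bounded, Lemma 2(c) makes (16) strict on $\{v\in\mathcal V:\underline r\le r<r_H\}$. Then $\psi>0$ on this set, which has positive mass by (5). This again contradicts $\Psi=0$. □

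### C. Proof of Theorem 2

*Sufficiency.* Let $\theta_i^*=\psi^*(r_i)/r_i$. By (7), compactness and $(s_i+s_j)/2\ge\sqrt{s_is_j}$, there is an $\epsilon>0$ such that

$$\eta\sqrt{s_is_j}+3\epsilon\le\theta_i^*+\theta_j^*\le u_iu_j-3\epsilon.$$

Consider $\boldsymbol\theta=\boldsymbol\theta^*+\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le\epsilon$. By (P2) and (P3), uniformly in $i$ and $\boldsymbol\xi$,

$$\frac1k\sum_{j\ne i}\big|(C_{ij}-\theta_i-\theta_j)_+-A_{ij}(u_iu_j-\theta_i-\theta_j)\big|\to0. \tag{17}$$

Set $\lambda_i=y_i-2\theta_i/k$ and $c_i(\boldsymbol\xi)=\alpha/(\lambda_i-\nu)$, where $\nu<\min_i\lambda_i$ is the unique value for which these numbers sum to $d$. They are continuous in $\boldsymbol\xi$. By (P2), $c_i(\boldsymbol\xi)=c(r_i)+o(1)$ uniformly. Define the residual

$$Q_i(\boldsymbol\xi)=\frac1k\sum_{j\ne i}(C_{ij}-\theta_i-\theta_j)_+-\beta c_i(\boldsymbol\xi).$$

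By (17) and (P1),

$$Q_i(\boldsymbol\xi)=\big[1-\psi^*(r_i)-r_i\mathbb E\psi^*-\beta c(r_i)\big]-\big((\mathbf D+\mathbf A/k)\boldsymbol\xi\big)[i]+o(1).$$

The bracket vanishes, since $\mathbb E\psi^*=(1-\beta)/2$. By (P1), the continuous map $\boldsymbol\xi\mapsto\boldsymbol\xi+(\mathbf D+\mathbf A/k)^{-1}\mathbf Q(\boldsymbol\xi)$ sends the cube of radius $\epsilon$ into a concentric cube of radius $o(1)$. Brouwer's theorem gives a fixed point, at which $\mathbf Q=\mathbf 0$.

The graph defined by (12) is then feasible and satisfies (2), so it is the expert. Its thresholds obey

$$\max_i|\theta_i-\theta_i^*|\to0. \tag{18}$$

By (P3) and the margins above, it has $o(dk)$ false edges and $o(dk)$ missed edges.

*Necessity.* Suppose that $\mathrm{F1}\to1$ along a subsequence. The expert is then clean. Since it misses only $o(dk)$ edges, (P3) and (13) give

$$r'\psi+r\psi'\le1\quad\text{on }\mathcal V^2. \tag{19}$$

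Take $T>1/(2a^2)$ in (15). All but $o(d)$ nodes have $-1\le\theta_i\le T$, and for these nodes

$$\alpha/c_i=u_i+\omega_d+o(1),\qquad\omega_d:=\sigma^2-\nu. \tag{20}$$

If $\omega_d\le-\epsilon$ infinitely often, their degrees alone would sum to more than $d$, because $\alpha\ge1$. Thus $\omega_d\ge-o(1)$.

A node $j\in B$ would have $\alpha/c_j=\lambda_j-\nu\ge1/b-o(1)$, and also $\beta c_j\ge(1-o(1))d/k\to\infty$. Hence $B$ is empty and $\Gamma=0$. Every node has a learned neighbor, so all thresholds are also at most $2K+T+1$. Therefore (20) holds for every node, and $\sum_ic_i=d$ forces $\omega_d\to\omega$.

Equations (15) and (19) now give, on $\mathcal V$,

$$\beta c(r)=m(v)=1-\psi-r\int\psi\,d\pi.$$

Integration yields $\int\psi\,d\pi=(1-\beta)/2$, so $\psi=\psi^*(r)$. By compactness, $\mathcal V$ projects onto $\operatorname{supp}\mu$. Lemma 2(a) and (19) thus give both inequalities of (7) in their non-strict form. □

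### D. Proof of Theorem 3

*The error does not vanish.* Suppose that $\mathrm{RE}\to0$ along a subsequence, with or without deleting edges. Then, on all but $o(dk)$ real edges, the original mixture satisfies

$$kw_{ij}=\sum_l\rho^l(C_{ij}-\theta_i^l-\theta_j^l)_+=1+o(1),\qquad\rho^l:=\varphi^l/\beta^l. \tag{21}$$

Use the labels $(r_i,\theta_i^1,\dots,\theta_i^N)$, for which (13) still holds. Pass to a subsequence on which their law converges and $\rho^l\to\rho_\infty^l\in[0,\infty]$.

Since $\sum_{i<j}kw_{ij}=dk/2=o(d^2)$, no term in (21) can exceed a positive constant on a positive fraction of all pairs. We use this and (21) to classify the experts.

- If $\rho_\infty^l=0$, then (P2) forces $\rho^l\theta_i^l\ge-o(1)$ for all but $o(d)$ nodes. The term is therefore $o(1)$ on almost all real edges.
- If $\rho_\infty^l>0$, then (P3) forces $\theta^l\ge0$ on $\mathcal V$.
- If $\rho_\infty^l=\infty$, then (21), applied to edges with labels near $(v,v)$, further forces $2\theta^l\ge u^2$. Hence $uu'<\theta^l+\theta'^{\,l}$ whenever $r\ne r'$, and the term vanishes on almost all real edges near such a pair $(v,v')$.

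Let $F(v,v')$ be the sum of $\rho_\infty^l(uu'-\theta^l-\theta'^{\,l})_+$ over the experts with $0<\rho_\infty^l<\infty$. By (13), (21) and (P3), we have $F\le1$ on $\mathcal V^2$, with equality whenever $r\ne r'$.

Choose such a pair and put $\zeta=2uu'/(u^2+u'^2)<1$. For non-negative thresholds,

$$uu'-\theta-\theta'\le\frac\zeta2\big[(u^2-2\theta)+(u'^2-2\theta')\big].$$

Taking positive parts and summing over the experts gives the contradiction

$$1=F(v,v')\le\frac\zeta2\big[F(v,v)+F(v',v')\big]\le\zeta.$$

*The limits in (9).* For $\alpha=1$, we have $\theta_i^*=u_i-(1+\beta)/2$. By (17) and (18), the bounded quantities $kw_{ij}$ differ from

$$A_{ij}\Big(1+\frac{(u_i-1)(u_j-1)}\beta\Big)$$

by $o(dk)$ in total absolute value. Since $\mathbb E[r(u-1)^2]=\chi$, (P1) gives $\mathrm{RE}^2\to\chi^2/\beta^2$. Similarly, (10), (P3) and $\mathbb E[u-1]=\chi$ give

$$h(\mathbf w)=\sum_iy_ic_i-\frac dk\Big(1+\frac{\chi^2}\beta+o(1)\Big). \tag{22}$$

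Let $c_i'$ and $\theta_i'$ be the degrees and thresholds of $\mathbf w'$. By (18), $\theta_i-\theta_i'=(\beta'-\beta)/2+o(1)$ uniformly. Hence (2) gives $1/c_i-1/c_i'=\kappa_d+o(1/k)$ uniformly, where $\kappa_d$ does not depend on $i$.

Both degree vectors sum to $d$, so these differences cannot all have the same strict sign. Thus $\kappa_d=o(1/k)$. The degrees are bounded, so $\sum_iy_i(c_i-c_i')=o(d/k)$. Subtracting the two instances of (22) proves (9). □
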